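\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A clustering criterion in Hilbert space]{On a Clustering Criterion for Dependent Observations in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bharath's cross-over function is studied for any number of clusters and for stationary observations in a separable Hilbert space. Suppose that the observations have $p$ moments in a Sobolev norm of order $s$, are $\beta$-mixing at rate $n^{-r}$, and satisfy a margin condition. We prove a functional central limit theorem for the sample cross-over function when $\frac1r+\frac2p+\frac{2(p+1)}{p(2s+1)}<1$, and give a counterexample for every other triple $(p,r,s)$, including the boundary. The zeros of the sample cross-over function are shown to be asymptotically normal without any Sobolev regularity, under the strong mixing condition of Doukhan, Massart and Rio. This extends Pollard's central limit theorem for $k$-means to dependent, infinite-dimensional data.
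\end{abstract}

\maketitle

\section{Introduction}
This article has two aims. The first is to find out exactly how far the functional limit theorem for the clustering criterion of Bharath \cite{B} extends beyond two clusters on the real line. The second is to show that asymptotic normality of the sample split point, which \cite{B} derives from that theorem, survives when the theorem is false.

Hartigan \cite{Har} found the limit law of the best split of an i.i.d.\ real sample. Bharath, Pozdnyakov and Dey \cite{BPD} located the split as the zero of a cross-over function, and Bharath \cite{B} rewrote this function with truncated sums in order to treat real $\beta$-mixing sequences. Pollard \cite{Pol} proved asymptotic normality of the $k$-means centers for i.i.d.\ data with a continuous density in $\R^d$. For i.i.d.\ data in a Hilbert space there are bounds on the excess risk: of order $n^{-1/2}$ in \cite{BDL,KKZ}, and of order $n^{-1}$, for bounded data with a margin condition, in Levrard \cite{Lev}. We know of no limit law for the centers in infinite dimension, even under independence. That is the setting of time series of curves and of kernel $k$-means.

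We allow $k\ge2$ clusters in any separable Hilbert space. Suppose that the data have $p$ moments in a Sobolev norm of order $s$, that $\beta_n=O(n^{-r})$, and that little mass lies near the cell boundaries. Theorems \ref{FCLT} and \ref{sharp} show that these assumptions guarantee the functional limit theorem if and only if
\begin{equation}\label{main}
\frac1r+\frac2p+\frac{2(p+1)}{p(2s+1)}<1 .
\end{equation}
For bounded data in finite dimension one may let $p,s\to\infty$, and \eqref{main} becomes the condition $r>1$ of \cite{B}. In finite dimension the functional limit theorem also follows from the results of Arcones and Yu \cite{AY} on VC classes. In infinite dimension the cells do not form a VC class. One could apply the bracketing theorem of \cite{DMR95}, or its recent analogue for geometric strong mixing \cite{DKMW}, to the brackets obtained by discarding high-order coordinates. That, however, gives $2s$ in place of $2s+1$. We reach the exact threshold by choosing the brackets at random.

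Theorem \ref{normality} gives asymptotic normality of all sample split points near a nondegenerate population one, and in particular of the $k$-means centers. It requires neither Sobolev regularity nor a density. It replaces $\beta$-mixing by strong mixing, under the condition that is essentially optimal for the sample mean itself \cite{DMR94}. For bounded or finite-dimensional data, the only further hypothesis is that the cross-over function has an invertible derivative at the split point. Independent Brownian paths satisfy this theorem but not the functional limit theorem.

Sections \ref{prelim} and \ref{assumptions} contain the definitions and assumptions. Section \ref{remarks} explains why the statements of \cite{B} must be localized, and records two properties of the criterion. Section \ref{prep} collects the tools, and Section \ref{asymptotics} contains the main results. Gaussian data are treated in Section \ref{example}.

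\section{Preliminaries}\label{prelim}
For a real random variable $X$, the cross-over function of \cite{B} is
\[
\tau(t)=\E(X\mid X\le t)+\E(X\mid X>t)-2t .
\]
Its sample version $\tau_n$ has sample means in place of the two conditional means.

Now let $H$ be a separable real Hilbert space, and let $\{X_i\}_{i\in\mathbb Z}$ be a strictly stationary sequence in $H$ with marginal law $P$. Write $X=X_0$, let $P_n$ be the empirical measure of $X_1,\dots,X_n$, and put $\nu_n=\sqrt n(P_n-P)$. Fix $k\ge2$. For $c=(c_1,\dots,c_k)$ in the Hilbert space $H^k$, define the scores
\[
a_j(x,c)=\ip{x}{c_j}-\tfrac12\|c_j\|^2 .
\]
The center nearest to $x$ has the largest score. The cell $V_j(c)$ consists of the points $x$ for which $j$ is the smallest index with the largest score. The \emph{margin} $\Delta(x,c)\ge0$ is the largest of the $k$ scores minus the second largest. Put $\pi_j(c)=P(V_j(c))$ and $\mu_j(c)=\E(X\mid X\in V_j(c))$.

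\begin{definition}
If all $\pi_j(c)$ are positive, the \emph{cross-over function} at $c$ is
\[
T(c)=(\mu_j(c)-c_j)_{j\le k}\in H^k .
\]
The \emph{sample cross-over function} $T_n$ is defined in the same way from $P_n$, a component being $0$ when its cell contains no observation. Zeros of $T$ are \emph{split points}, and zeros of $T_n$ are \emph{sample split points}.
\end{definition}

\begin{remark}\label{line}
If $H=\R$, $k=2$ and $c_1<c_2$, the two components of $T(c)$ add up to $\tau((c_1+c_2)/2)$. The same holds for $T_n$ and $\tau_n$ when both cells are occupied. In general, sample split points are the fixed points of Lloyd's algorithm $c\mapsto c+T_n(c)$. Put
\[
W(c)=P\min_j\|\cdot-c_j\|^2,\qquad W_n(c)=P_n\min_j\|\cdot-c_j\|^2 .
\]
A step of the algorithm lowers $W_n$ by at least $\sum_jP_n(V_j(c))\|T_{n,j}(c)\|^2$. Hence the $k$-means centers, which minimize $W_n$, form a sample split point.
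\end{remark}

We write $Y(x)=(1,x)\in\HH=\R\oplus H$ and $N(x)=\|Y(x)\|\ge1$. The constant $C$ may change from line to line. Probabilities and expectations are outer ones where necessary.

\section{Assumptions}\label{assumptions}
Let $\mathcal F_0=\sigma(X_i:i\le0)$ and $\mathcal F^n=\sigma(X_i:i\ge n)$. For $n\ge1$ put
\[
\alpha_n=\sup_{A\in\mathcal F_0,\,B\in\mathcal F^n}|\PP(A\cap B)-\PP(A)\PP(B)|,\qquad
\beta_n=\E\sup_{B\in\mathcal F^n}|\PP(B\mid\mathcal F_0)-\PP(B)|,
\]
and put $\alpha_0=\beta_0=1$. Then $\alpha_n\le\beta_n$. Fix an orthonormal basis $(e_l)_{l\ge1}$ of $H$, finite or infinite, and let $\|x\|_s^2=\sum_l l^{2s}\ip{x}{e_l}^2$. The functional limit theorem on a set $\Theta\subset H^k$ uses the following assumptions, in which $p>2$ and $r,s>0$.
\begin{description}
\item[$A1$] $\E\|X\|_s^p<\infty$.
\item[$A2$] $\beta_n=O(n^{-r})$.
\item[$A3$] $\Theta$ is bounded, $\inf_{c\in\Theta}\min_j\pi_j(c)>0$, and there is $K$ such that $\PP(\Delta(X,c)\le\epsilon)\le K\epsilon$ for all $c\in\Theta$ and $\epsilon>0$.
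\end{description}
The last part of $A3$ is a margin condition similar to that of \cite{Lev}, but $K$ need not be small. On the line it holds when the centers stay apart and the density is bounded near the cell boundaries. With
\[
\rho=1-\frac2p-\frac1r,\qquad \kappa_0=\frac{2(p+1)}{p(2s+1)},
\]
condition \eqref{main} reads $\kappa_0<\rho$. It implies $s>1/2$.

Let $Q(u)=\inf\{y:\PP(N(X)>y)\le u\}$ and
\[
\omega(\delta)=\sum_{n\ge0}\int_0^{\alpha_n\wedge\delta}Q^2(u)\,du .
\]
The results on split points do not use $A1$--$A3$. They use the following instead.
\begin{description}
\item[$B1$] $\omega(1)<\infty$.
\item[$B2$] $c^*$ is a split point, and $T$ is defined near $c^*$ and has a Fr\'echet derivative $\Gamma$ at $c^*$.
\item[$B3$] There is $K$ such that $P\big(N\,\I_{\{\Delta(\cdot,c^*)\le\epsilon N\}}\big)\le K\epsilon$ for all $\epsilon>0$.
\end{description}
Assumption $B1$ is the condition of Doukhan, Massart and Rio \cite{DMR94}. It means $\E\|X\|^2<\infty$ for i.i.d.\ data, and $\sum\alpha_n<\infty$ for bounded data. Under $B1$, $\omega$ is bounded and $\omega(\delta)\to0$ as $\delta\to0$. Lemma \ref{auto} shows that $B3$ is redundant if $X$ is bounded or $\dim H<\infty$.

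If $A1$ and $A2$ hold and $\rho>0$, then $Q(u)\le Cu^{-1/p}$, so that
\begin{equation}\label{omega}
\omega(\delta)\le C\sum_{n\ge0}\min\{\delta,(n+1)^{-r}\}^{1-2/p}\le C\delta^\rho .
\end{equation}
In particular $B1$ then holds.

\section{Some remarks on $T$ and $T_n$}\label{remarks}
Theorem 3 of \cite{B} is stated on the whole support of the distribution function $F$, and it cannot hold there in general. For i.i.d.\ standard normal data, the limiting variance of $\sqrt n(\tau_n(t)-\tau(t))$ is at least $\operatorname{Var}(X\mid X>t)/(1-F(t))$, which is unbounded in $t$. This is why $A3$ keeps the cell probabilities away from zero. That theorem is also stated with two moments only, but the result of \cite{AY} quoted for its proof concerns uniformly bounded functions. For unbounded data, moments must be traded against the mixing rate, as they must for the sample mean \cite{DMR94}.

The sample split point must be localized too. For centered i.i.d.\ data with $1-F(t)\sim Ct^{-3}$, the quantity $\tau_n(X_{(n-1)})=X_{(n)}-2X_{(n-1)}+o_p(1)$ is positive with probability tending to $1/8$. The last crossing of $\tau_n$ on the whole support is then inconsistent.

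We shall use two properties of the criterion. The first is an identity. Put $U_n=\sqrt n(T_n-T)$ and
\[
\xi_c(x)=\big(\pi_j(c)^{-1}(x-\mu_j(c))\,\I_{V_j(c)}(x)\big)_{j\le k}.
\]
Then $P\xi_c=0$ and, whenever $P_n(V_j(c))>0$,
\begin{equation}\label{ratio}
U_{n,j}(c)=\frac{\pi_j(c)}{P_n(V_j(c))}\,\nu_n\xi_{c,j}.
\end{equation}

The second is the familiar fact that the $k$-means loss is a quadratic minus a convex function. Let $g_c(x)=((x-c_j)\I_{V_j(c)}(x))_{j\le k}$, $G(c)=Pg_c$ and $G_n(c)=P_ng_c$. Thus $G_j(c)=\pi_j(c)T_j(c)$ and $G_{n,j}(c)=P_n(V_j(c))T_{n,j}(c)$. For a split point $c^*$ and $h\in H^k$, define
\[
\psi_h(x)=\max_ja_j(x,c^*+h)-\max_ja_j(x,c^*)-\ip{g_{c^*}(x)}{h}+\tfrac12\|h\|^2 .
\]
Each function $h\mapsto a_j(x,c^*+h)+\frac12\|h\|^2$ is convex. Taking the gradient of the one for which $x\in V_j(c^*+h)$, we get, for all $x$, $h$ and $h'$,
\begin{equation}\label{subgrad}
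\psi_{h'}(x)-\psi_h(x)\ge\ip{h+g_{c^*+h}(x)-g_{c^*}(x)}{h'-h}.
\end{equation}
If $j(x)$ is the index of the cell of $c^*$ that contains $x$, then
\begin{equation}\label{psiR}
\begin{split}
\psi_h(x)&=R_h(x)+\tfrac12\sum_{j\ne j(x)}\|h_j\|^2,\\
R_h(x)&=\max_ja_j(x,c^*+h)-a_{j(x)}(x,c^*+h)\ge0 .
\end{split}
\end{equation}

\section{Preparatory results}\label{prep}
We quote three results. The first is the covariance inequality and central limit theorem of Merlev\`ede, Peligrad and Utev, in the form we need.

\begin{theorem}[\cite{MPU}]\label{MPU}
Assume $B1$. Let $g$ be a Borel map from $H$ to a separable Hilbert space, with $\|g\|\le N\I_S$ for a Borel set $S$. Then $\E\|\nu_ng\|^2\le C\omega(P(S))$ for all $n$, with an absolute constant $C$. Moreover $\nu_ng$ converges in law to a centered Gaussian vector whose covariance is the absolutely convergent series $\sum_{i\in\mathbb Z}\operatorname{Cov}(\ip{g(X_0)}{u},\ip{g(X_i)}{u'})$.
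\end{theorem}

\begin{theorem}[Berbee's coupling; see \cite{DMR95}]\label{Berbee}
Cut the positive integers into consecutive blocks of length $q$. On an enlarged probability space there is a sequence $\{X_i^*\}_{i\ge1}$, each block of which has the law of the corresponding block of $\{X_i\}$ and differs from it with probability at most $\beta_q$. The odd-numbered blocks of $\{X_i^*\}$ are independent, and so are the even-numbered ones.
\end{theorem}

\begin{theorem}[Bernstein's inequality; see \cite{Pin}]\label{Bern}
If $Z_i$ are independent centered vectors in a separable Hilbert space, with $\|Z_i\|\le b$ and $\sum\E\|Z_i\|^2\le v$, then $\PP(\|\sum Z_i\|\ge y)\le2\exp\{-y^2/(2v+2by/3)\}$ for $y>0$.
\end{theorem}

The next lemma approximates a linear form by a random member of a small set. The approximation is good at each point with high probability, although not at all points at once. This is a variant of Maurey's empirical method \cite{Pis}, which is also used for margin bounds in classification \cite{SFBL}. We write $\QQ$ for auxiliary randomness that is unrelated to the data.

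\begin{lemma}\label{round}
Let $s>1/2$, $R_0>0$ and $\kappa'>2/(2s+1)$. There is $C$ such that, for each $\gamma\in(0,1/3]$, some set $\mathcal N\subset H$ with $\log|\mathcal N|\le C\gamma^{-\kappa'}$ has the following property. For every $w$ with $\|w\|\le R_0$ there is a random $\tilde w\in\mathcal N$ with
\[
\QQ\big(|\ip{x}{\tilde w-w}|>C\gamma\|x\|_s\big)\le C\gamma\qquad\text{for all }x\in H .
\]
\end{lemma}

\begin{proof}
Put $\lambda=\gamma/\sqrt{\log(1/\gamma)}$, $D=\lceil\lambda^{-2/(2s+1)}\rceil$ and $D'=\lceil\gamma^{-1/s}\rceil$. Independently for $l\le D'$, round $w_l=\ip{w}{e_l}$ up or down to a point $\tilde w_l$ of $\lambda l^s\mathbb Z$, in such a way that $\tilde w_l$ has mean $w_l$. Put $\tilde w_l=0$ for $l>D'$.

The coordinates $l>D'$ contribute at most $R_0\gamma\|x\|_s$ to $|\ip{x}{\tilde w-w}|$. By Hoeffding's inequality, the others contribute more than $\gamma\|x\|_s$ with probability at most $2\exp(-2\gamma^2/\lambda^2)=2\gamma^2$.

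Since $\QQ(\tilde w_l\ne0)\le|w_l|/(\lambda l^s)$, the expected number of nonzero coordinates is at most
\[
D+\lambda^{-1}R_0\Big(\sum_{l>D}l^{-2s}\Big)^{1/2}\le D+CD^{s+1/2}D^{1/2-s}\le C_1D .
\]
Condition on this number being at most $2C_1D$. By Markov's inequality this at most doubles every probability. The conditioned vector lies in the set $\mathcal N$ of sums $\sum_{l\le D'}\lambda l^sz_le_l$ with integers $|z_l|\le R_0/\lambda+1$, at most $2C_1D$ of which are nonzero. Finally,
\[
\log|\mathcal N|\le2C_1D\log\{D'(2R_0/\lambda+3)\}\le C\gamma^{-\kappa'} .\qedhere
\]
\end{proof}

Let $\mathcal V=\{V_j(c):c\in\Theta,\ j\le k\}$. An ordinary bracket for $V\in\mathcal V$ amounts to a pair of sets $(A,B)$ with $V\triangle A\subset B$. We ask for this inclusion only on average.

\begin{lemma}\label{bracket}
Assume $A1$ with $s>1/2$, and $A3$. Let $\kappa>\kappa_0$. There is $C_0$ such that, for each $\delta\in(0,1/3]$, there is a family $\mathcal P_\delta$ of at most $\exp(C_0\delta^{-\kappa})$ pairs $(A,B)$ of Borel sets, all with $P(B)\le C_0\delta$, with the following property. For every $V\in\mathcal V$ there is a random pair $(A,B)\in\mathcal P_\delta$ such that
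\begin{enumerate}[(a)]
\item $P(V\triangle A)\le C_0\delta$ always;
\item $\QQ\big(x\in(V\triangle A)\setminus B\big)\le C_0\delta$ for every $x\in H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_\delta=\{x:\|x\|_s\le\delta^{-1/p}\}$, so that $P(H_\delta^c)\le C\delta$. Apply Lemma \ref{round} with $\gamma=\delta^{1+1/p}$, $\kappa'=\kappa p/(p+1)$ and $R_0=\sup_\Theta\|c\|$. Given $V=V_j(c)$, put $\tilde a_i(x)=\ip{x}{\tilde c_i}-b_i$ for $i\le k$, where $b_i$ is $\|c_i\|^2/2$ rounded down to $\delta\mathbb Z$. As $c$ varies, at most $\exp(C\delta^{-\kappa})$ tuples $(\tilde a_1,\dots,\tilde a_k)$ occur. For suitable $C_1$ and $C_2$, the random set
\[
O=\{x\in H_\delta:\max_i|\tilde a_i(x)-a_i(x,c)|>C_1\delta\}
\]
satisfies $\QQ(x\in O)\le C_2\delta$ for every $x$. By Fubini's theorem and Markov's inequality, the event $\{P(O)\le2C_2\delta\}$ has probability at least $1/2$. Condition on it. Then $\QQ(x\in O)\le2C_2\delta$.

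Let $A$ be the $j$th cell and $\tilde\Delta$ the margin defined by the scores $\tilde a_i$. Put $B=H_\delta^c\cup\{\tilde\Delta\le2C_1\delta\}$. Outside $B\cup O$, the two systems of scores have the same unique maximizing index. Hence $V\triangle A\subset B\cup O$, which gives (b). Also
\[
B\subset H_\delta^c\cup O\cup\{\Delta(\cdot,c)\le4C_1\delta\},
\]
so $P(B)\le C\delta$ by $A3$, and (a) follows. The pair $(A,B)$ is determined by $j$ and the tuple $(\tilde a_i)$. Let $\mathcal P_\delta$ consist of all pairs that occur.
\end{proof}

\begin{lemma}\label{auto}
If $X$ is bounded or $\dim H<\infty$, then $B1$ and $B2$ imply $B3$.
\end{lemma}

\begin{proof}
We have $G(c^*)=0$ and $\|G(c^*+h)\|\le\|T(c^*+h)\|=O(\|h\|)$. By \eqref{psiR}, and \eqref{subgrad} with $h'=0$,
\[
PR_h\le P\psi_h\le\ip{h+G(c^*+h)}{h}=O(\|h\|^2).
\]
The centers $c_j^*$ are distinct, since all cells have positive probability. Let $d$ be their least mutual distance, and let $u_{ij}$ be the unit vector along $c_j^*-c_i^*$. If $j=j(x)$ and $i\ne j$, then $\ip{x-c_i^*}{u_{ij}}\ge d/2$. In particular $\|x-c_i^*\|/N(x)$ is bounded below. So there are $\theta>0$ and a finite set $\mathcal U$ of unit vectors with
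\[
\max_{u\in\mathcal U}\ip{x-c_i^*}{u}\ge\theta N(x)\qquad\text{for $P$-almost all $x$ and all }i\ne j(x).
\]
Indeed, take the vectors $u_{ij}$ if $X$ is bounded, and the vectors $\pm e_l$ if $\dim H<\infty$.

Let $h(i,u)$ have $i$th component $3\epsilon u/\theta$ and all other components zero. Suppose that $\Delta(x,c^*)\le\epsilon N(x)$, and let $i\ne j(x)$ carry the second largest score. For some $u\in\mathcal U$,
\[
R_{h(i,u)}(x)\ge-\epsilon N(x)+3\epsilon N(x)-9\epsilon^2/(2\theta^2)\ge\epsilon N(x),
\]
provided $\epsilon\le2\theta^2/9$. Therefore $\epsilon P(N\I_{\{\Delta\le\epsilon N\}})\le\sum_{i,u}PR_{h(i,u)}=O(\epsilon^2)$. This is $B3$ for small $\epsilon$. For the remaining $\epsilon$, use $PN<\infty$.
\end{proof}

\section{Asymptotics}\label{asymptotics}
\subsection{Weak convergence of $T_n$}
Let $l^\infty(\Theta,H^k)$ be the space of bounded maps from $\Theta$ to $H^k$, with the supremum norm.

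\begin{theorem}\label{FCLT}
Assume $A1$--$A3$ and \eqref{main}. Then $U_n\Rightarrow U$ in $l^\infty(\Theta,H^k)$, where $U$ is a tight centered Gaussian process whose covariance is the absolutely convergent series
\begin{equation}\label{cov}
\E\ip{U(c)}{u}\ip{U(c')}{u'}=\sum_{i\in\mathbb Z}\E\ip{\xi_c(X_0)}{u}\ip{\xi_{c'}(X_i)}{u'} .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Finite dimensional convergence.} By \eqref{omega}, $B1$ holds. Theorem \ref{MPU} and \eqref{ratio} then give joint convergence of $U_n$ at finitely many points, with covariance \eqref{cov}. This step uses only $B1$ and the positivity of the cell probabilities.

\smallskip
\emph{Tightness.} Fix $\kappa\in(\kappa_0,\rho)$. For $m\ge2$, let $\mathcal A_m$ be the family of first members of the pairs in $\mathcal P_{2^{-m}}$. For each $V\in\mathcal V$ fix $A_m(V)\in\mathcal A_m$ with $P(V\triangle A_m(V))\le C_02^{-m}$. We shall prove that, for $J\ge2$,
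\begin{equation}\label{approx}
\limsup_{n\to\infty}\E\sup_{V\in\mathcal V}\big\|\nu_n\big(Y(\I_V-\I_{A_J(V)})\big)\big\|\le C2^{-J(\rho-\kappa)/2}.
\end{equation}

Since $\kappa<\rho$, we can choose $\vartheta$ with $1/p+1/r+\kappa<\vartheta<1-1/p$. Take integers $J_n$ such that $\delta_n=2^{-J_n}$ satisfies $\delta_n^{-\vartheta}\asymp\sqrt n$. Put $L=\delta_n^{-1/p}$ and $q=\lceil\delta_n^{-1/r}\rceil$. Then
\begin{equation}\label{scales}
\sqrt n\,L\delta_n\to0,\qquad n^{-1/2}qL\delta_n^{-\kappa}\to0 .
\end{equation}
Let $\bar Y=Y\I_{\{N\le L\}}$ and $\bar N=\|\bar Y\|$. Define $P_n^*$ and $\nu_n^*$ from the sequence of Theorem \ref{Berbee}. With the supremum taken over all Borel sets,
\[
\E\sup_A\|\nu_n(Y\I_A)-\nu_n^*(\bar Y\I_A)\|\le2\sqrt n\,P(N\I_{\{N>L\}})+2\sqrt n\,L\beta_q\le C\sqrt n\,L\delta_n\to0 .
\]
So it suffices to prove \eqref{approx} for $\nu_n^*$ and $\bar Y$.

Let $\delta\le1$, and let $\mathcal G$ be a family of at most $\exp(C\delta^{-\kappa})$ Hilbert-valued maps $g$ with $\|g\|\le\bar N\I_{S_g}$ and $P(S_g)\le C\delta$. The block sums of $g(X_i^*)-Pg$, $i\le n$, have norm at most $2qL$. By Theorem \ref{MPU} and \eqref{omega}, their second moments add up to at most $Cn\delta^\rho$. Apply Theorem \ref{Bern} to the odd and the even blocks, take a union bound over $\mathcal G$, and integrate. This gives
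\begin{equation}\label{finite}
\E\max_{g\in\mathcal G}\|\nu_n^*g\|\le C\big(\delta^{(\rho-\kappa)/2}+n^{-1/2}qL\delta^{-\kappa}\big).
\end{equation}

We now pass from $V$ to the finest level. Fix the sample and $V$. For $(A,B)\in\mathcal P_{\delta_n}$,
\[
\|\nu_n^*(\bar Y(\I_V-\I_A))\|\le\sqrt n(P_n^*+P)(\bar N\I_B)+\sqrt n\,L\,(P_n^*+P)\big((V\triangle A)\setminus B\big).
\]
Average over the random pair of Lemma \ref{bracket}. Property (b) holds at every point, so it can be integrated against $P_n^*$ as well as $P$. The average is therefore at most
\[
\varepsilon_n=\max_{(A,B)\in\mathcal P_{\delta_n}}|\nu_n^*(\bar N\I_B)|+4C_0\sqrt n\,L\delta_n .
\]
This does not depend on $V$, and $\E\varepsilon_n\to0$ by \eqref{scales} and \eqref{finite}. Hence some $A'\in\mathcal A_{J_n}$, depending on the sample and on $V$, satisfies
\[
P(V\triangle A')\le C_0\delta_n,\qquad\|\nu_n^*(\bar Y(\I_V-\I_{A'}))\|\le\varepsilon_n .
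\]

Let $\mathcal G_m$ be the nonrandom family of maps $\bar Y(\I_A-\I_{\tilde A})$ with $A\in\mathcal A_m$, $\tilde A\in\mathcal A_{m-1}$ and $P(A\triangle\tilde A)\le3C_02^{-m}$. The successive differences along the chain $A',A_{J_n-1}(V),\dots,A_J(V)$ belong to $\mathcal G_{J_n},\dots,\mathcal G_{J+1}$. By \eqref{finite},
\begin{align*}
\E\sup_V\|\nu_n^*(\bar Y(\I_V-\I_{A_J(V)}))\|
&\le\E\varepsilon_n+\sum_{m=J+1}^{J_n}\E\max_{g\in\mathcal G_m}\|\nu_n^*g\|\\
&\le\E\varepsilon_n+C2^{-J(\rho-\kappa)/2}+Cn^{-1/2}qL\delta_n^{-\kappa}.
\end{align*}
This proves \eqref{approx}.

\smallskip
\emph{Conclusion.} For fixed $J$, the process $V\mapsto\nu_n(Y\I_{A_J(V)})$ involves finitely many sets. By Theorem \ref{MPU} it converges weakly to a tight limit. These limits live on a common closed separable subspace of $l^\infty(\mathcal V,\HH)$, and by \eqref{approx} their laws form a Cauchy sequence in the bounded Lipschitz metric. They therefore converge to a tight law. By \eqref{approx} again, $V\mapsto\nu_n(Y\I_V)$ converges weakly to that law.

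In particular $\sup_{\mathcal V}|P_n(V)-P(V)|\to0$ in probability. By $A3$, $1/\pi_j$ and $\mu_j$ are bounded on $\Theta$, so $c\mapsto\nu_n\xi_c$ is a bounded linear image of $V\mapsto\nu_n(Y\I_V)$. The theorem follows from \eqref{ratio} and Slutsky's lemma.
\end{proof}

Condition \eqref{main} cannot be weakened, even to allow equality. As in the counterexamples of \cite{DMR94}, the dependence below comes from long stays in rare states.

\begin{theorem}\label{sharp}
Let $\dim H=\infty$ and $k=2$, and suppose that $(p,r,s)$ violates \eqref{main}. There are a stationary sequence satisfying $A1$ and $A2$, and a split point $c^*$, such that every sufficiently small ball $\Theta$ centered at $c^*$ satisfies $A3$ and yet
\[
\sup_{c\in\Theta}\|U_n(c)\|\to\infty\qquad\text{in probability.}
\]
\end{theorem}

\begin{proof}
Increasing $p$, $r$ and $s$ strengthens $A1$ and $A2$, and $\rho-\kappa_0\to1$ as all three tend to infinity. By continuity we may assume $\rho=\kappa_0$. In particular $0<\kappa_0=\rho<1$.

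\smallskip
\emph{The sequence.} Put $\delta_m=3^{-m/\kappa_0}$, $\epsilon_m=m^{-4/3}$, $q_m=\delta_m^{-1/r}$, and
\[
L_m=\Big(\frac{\epsilon_m}{\delta_m}\Big)^{1/p},\qquad
D_m=\Big\lfloor\Big(\frac{L_m\epsilon_m^{3/2}}{\delta_m}\Big)^{2/(2s+1)}\Big\rfloor,\qquad
\gamma_m=\frac{L_m\epsilon_m^{1/2}}{D_m^{s+1/2}} .
\]
Then $D_m\sim3^m\epsilon_m^{\kappa_0+1/(2s+1)}$ and $\delta_m/\epsilon_m\le\gamma_m\to0$. Since $\rho=\kappa_0$,
\begin{equation}\label{diverge}
L_m^2\delta_mq_mD_m\sim\epsilon_m^{2/p+\kappa_0+1/(2s+1)}\ge\epsilon_m^{3/2}=m^{-2}.
\end{equation}
Here we used $2/p+\kappa_0<1$ and $1/(2s+1)<\kappa_0/2<1/2$. We consider only $m\ge m_0$, where $m_0$ is so large that $D_{m+1}\ge2D_m\ge4$, $\gamma_m\le1\le L_m$ and $\sum_{m\ge m_0}\delta_m\le1/4$. The sets $I_m=\{D_m+1,\dots,2D_m\}$ are then disjoint and contain neither $1$ nor $2$.

Take independent stationary Markov chains, one for each $m\ge m_0$. At each step, chain $m$ is redrawn from its stationary law with probability $1/q_m$, and otherwise keeps its state. The stationary law gives mass $1-\delta_m$ to a single state, ``off''. With probability $\delta_m$ the chain is ``on'' and carries four independent marks: $Z$ uniform on $[-1,1]$, fair signs $\sigma$ and $\sigma'$, and $\iota$ uniform on $I_m$. Almost surely only finitely many chains are on at time $i$. Call the largest index $m$ among them the \emph{level}, and use the marks of that chain to define
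\[
X_i=\gamma_mZe_1+L_m\sigma'e_2+L_mD_m^{-s}\sigma e_\iota .
\]
If all chains are off, put $X_i=Z_i^0e_1$, where the $Z_i^0$ are i.i.d.\ uniform on $[-1,1]$ and independent of the chains.

\smallskip
\emph{The assumptions.} At level $m$ we have $\|X\|_s\le CL_m$. Hence $\E\|X\|_s^p\le1+C\sum\epsilon_m<\infty$, which is $A1$.

Started from a given state, chain $m$ is after $n$ steps at total variation distance at most $(1-1/q_m)^n$ from its stationary law. Started from ``off'', the distance is $\delta_m(1-1/q_m)^n$. So the $n$th $\beta$-mixing coefficient of the chain is at most $2\delta_me^{-n/q_m}$. These coefficients are subadditive over independent sequences \cite[Section 5]{Bra}. As $q_m$ grows geometrically,
\[
\beta_n\le2n^{-r}\sum_m(n/q_m)^re^{-n/q_m}=O(n^{-r}),
\]
which is $A2$.

Let $\mu_0=\E|\ip{X}{e_1}|$. By symmetry, $c^*=(-\mu_0e_1,\mu_0e_1)$ is a split point and its cells have probability $1/2$. Conditioning on the level and on all marks except $Z$ shows that, if $\ip{w}{e_1}\ne0$, then $\ip{X}{w}$ has a density bounded by
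\[
\frac{1+\sum_m\delta_m/\gamma_m}{2|\ip{w}{e_1}|}\le\frac{1+\sum_m\epsilon_m}{2|\ip{w}{e_1}|}.
\]
Taking $w=c_2-c_1$ gives the margin condition near $c^*$. The $\pi_j$ are continuous at $c^*$ by dominated convergence. So $A3$ holds on small balls.

\smallskip
\emph{Divergence.} Fix such a ball $\Theta$. For a finite set $\mathcal J\subset\bigcup_{m\ge m_1}I_m$, put
\[
w_{\mathcal J}=e_1+\sum_m(\epsilon_m/D_m)^{1/2}\sum_{l\in\mathcal J\cap I_m}e_l,\qquad
c_{\mathcal J}=(-\mu_0w_{\mathcal J},\mu_0w_{\mathcal J}).
\]
Since $\|w_{\mathcal J}-e_1\|^2\le\sum_{m\ge m_1}\epsilon_m$, we can fix $m_1$ so that every $c_{\mathcal J}$ lies in $\Theta$. The cell $V_2(c_{\mathcal J})$ is $\{x:\ip{x}{w_{\mathcal J}}>0\}$. At level $m$, $\ip{X}{w_{\mathcal J}}$ equals $\gamma_m(Z+\sigma)$ if $\iota\in\mathcal J$, and $\gamma_mZ$ otherwise. Hence $\pi_2(c_{\mathcal J})=1/2$ and $\ip{\mu_2(c_{\mathcal J})}{e_2}=0$. Almost surely,
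\[
\ip{\xi_{c_{\mathcal J},2}(X)-\xi_{c^*,2}(X)}{e_2}=\sum_{l\in\mathcal J}f_l(X),
\]
where, for $l\in I_m$,
\[
f_l(X)=2L_m\sigma'\,\I_{\{\text{level}=m,\ \iota=l\}}\big(\I_{\{\sigma=1\}}-\I_{\{Z>0\}}\big).
\]

In $\E f_l(X_0)f_{l'}(X_i)$, integrate first over the signs $\sigma'$. Only the event that $X_0$ and $X_i$ come from the same draw of the same chain contributes. The expectation is therefore zero if $l\ne l'$. If $l=l'\in I_m$, it equals
\[
\frac{2L_m^2\delta_m}{D_m}\Big(1-\frac1{q_m}\Big)^{|i|}\,\PP(\text{all chains above $m$ are off at times $0$ and $i$}),
\]
and the last probability is at least $1/2$. Since $\rho>0$, Theorem \ref{MPU} applies. Any finitely many of the $\nu_nf_l$ converge jointly to independent centered normal variables $\eta_l$, with variances $v_l\ge L_m^2\delta_mq_m/D_m$.

By \eqref{diverge}, $\sum_{l\in I_m}\sqrt{v_l}\ge1/(Cm)$. Thus $\sum_l\E\min(\eta_l^+,1)=\infty$, and so $\sum_l\eta_l^+=\infty$ almost surely, the sums being over $\bigcup_{m\ge m_1}I_m$. For every finite subset $\mathcal J_0$ of this union, \eqref{ratio} gives
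\[
2\sup_\Theta\|U_n\|\ge\max_{\mathcal J\subset\mathcal J_0}\ip{U_{n,2}(c_{\mathcal J})-U_{n,2}(c^*)}{e_2}\ \Rightarrow\ \sum_{l\in\mathcal J_0}\eta_l^+ .
\]
Letting $\mathcal J_0$ increase completes the proof.
\end{proof}

\subsection{Asymptotics of the sample split points}
In \cite{B}, the sample split point is handled through stochastic equicontinuity of $U_n$. Theorem \ref{sharp} shows that $U_n$ need not even be bounded near $c^*$, so we take a different route.
\begin{enumerate}[(i)]
\item We show that $(P_n-P)\psi_h$ is negligible compared with $\|h\|^2+1/n$. Only variances are needed, because at each scale the observations near the cell boundaries have a bounded number of important directions.
\item Convexity turns this into a linear approximation of $T_n$ on a fixed ball. Convexity has long been used in this way for $M$-estimators; see Niemiro \cite{Nie}.
\item The linear approximation gives the rate and the limit law.
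\end{enumerate}

\begin{lemma}\label{relative}
Let $c^*$ be a split point. Under $B1$ and $B3$,
\[
\zeta_n:=\sup_{\|h\|\le1}\frac{|(P_n-P)\psi_h|}{(\|h\|+n^{-1/2})^2}\to0\qquad\text{in probability.}
\]
\end{lemma}

\begin{proof}
The quadratic term in \eqref{psiR} contributes at most $\max_j|(P_n-P)(V_j(c^*))|$, which is $o_p(1)$. It remains to treat $R_h$. For $v\in\HH^k$, put $|v|=\max_j\|v_j\|$ and
\[
R[v](x)=\max_j\{a_j(x,c^*)+\ip{Y(x)}{v_j}\}-a_{j(x)}(x,c^*)-\ip{Y(x)}{v_{j(x)}} .
\]
Then $R_h=R[v(h)]$ with $v_j(h)=(-\ip{c_j^*}{h_j}-\frac12\|h_j\|^2,\,h_j)$. There is $C_*$ such that $|v(h)|\le C_*\|h\|$ for $\|h\|\le1$. Let $\chi_n(t)=\sup_{|v|\le t}|(P_n-P)R[v]|$. We claim that for each $\eta>0$ there is $C_\eta$ with
\begin{equation}\label{shell}
\PP(\chi_n(t)>\eta t^2)\le C_\eta\frac{\omega(2Kt)}{nt^2}\qquad\text{for all }t>0,\ n\ge1 .
\end{equation}

Let $S=S_t=\{\Delta(\cdot,c^*)\le2tN\}$. By $B3$, $P(S)\le P(N\I_S)\le2Kt$. If $|v|\le t$, the maximizing index in $R[v](x)$ is $j(x)$ for $x\notin S$. So for $|v|,|v'|\le t$,
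\begin{equation}\label{lip}
0\le R[v]\le2tN\I_S,\qquad|R[v]-R[v']|\le2\,\I_S\sum_j|\ip{Y}{v_j-v_j'}| .
\end{equation}
Consider the positive operators $M=P(N^{-1}\I_S\,Y\otimes Y)$ and $M_n=P_n(N^{-1}\I_S\,Y\otimes Y)$ on $\HH$. The integrand has trace and Hilbert--Schmidt norm both equal to $N\I_S$. In particular $\operatorname{tr}M\le2Kt$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
P_n(\I_S|\ip{Y}{u}|)\le\{P_n(N\I_S)\}^{1/2}\ip{M_nu}{u}^{1/2},
\end{equation}
and likewise for $P$ and $M$.

Fix $\theta\in(0,1)$. Let $\HH_0$ be the span of the eigenvectors of $M$ with eigenvalue above $\theta t$. Then $\dim\HH_0\le2K/\theta$. The ball of radius $t$ in $\HH_0$ contains a $t\sqrt\theta$-net $\mathcal M$ of at most $(3/\sqrt\theta)^{2K/\theta}$ points, a bound that does not depend on $t$. For $\|u\|\le t$, let $u'\in\mathcal M$ be nearest to the projection of $u$ on $\HH_0$. Splitting $u-u'$ along $\HH_0$ and its orthogonal complement gives
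\[
\ip{M(u-u')}{u-u'}\le2Kt\cdot\theta t^2+\theta t\cdot t^2=(2K+1)\theta t^3 .
\]
Consider the event on which
\[
\|M_n-M\|_{HS}\le\theta t,\qquad|(P_n-P)(N\I_S)|\le t,\qquad
\max_{v'\in\mathcal M^k}|(P_n-P)R[v']|\le\sqrt\theta\,t^2 .
\]
By Chebyshev's inequality and Theorem \ref{MPU}, which applies in the space of Hilbert--Schmidt operators, its complement has probability at most $C_\theta\,\omega(2Kt)/(nt^2)$. On the event we have $P_n(N\I_S)\le(2K+1)t$ and $\ip{M_n(u-u')}{u-u'}\le(2K+5)\theta t^3$ for all $\|u\|\le t$. Then \eqref{lip} and \eqref{CS} give $\chi_n(t)\le C\sqrt\theta\,t^2$, where $C$ depends only on $k$ and $K$. Choosing $\theta$ small proves \eqref{shell}.

Apply \eqref{shell} with $t_i=2^iC_*n^{-1/2}$, $i\ge0$. The probability that $\chi_n(t_i)>\eta t_i^2$ for some $i$ is at most $C_\eta C_*^{-2}\sum_i4^{-i}\omega(2Kt_i)$. This tends to zero by dominated convergence. For every $\|h\|\le1$ there is an $i$ with $|v(h)|\le t_i\le2C_*(\|h\|+n^{-1/2})$. Since $\eta$ is arbitrary, the lemma follows.
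\end{proof}

Put $\varrho_n=\|T_n(c^*)\|+n^{-1/2}$. Under $B1$, \eqref{ratio} and Theorem \ref{MPU} give
\begin{equation}\label{point}
\sqrt n\,T_n(c^*)=\nu_n\xi_{c^*}+o_p(1)\Rightarrow\mathrm N(0,\Sigma),\qquad\varrho_n=O_p(n^{-1/2}),
\end{equation}
where $\Sigma$ is the covariance operator defined by \eqref{cov} with $c=c'=c^*$.

\begin{lemma}\label{linear}
Assume $B1$--$B3$. For every $\eta>0$ there is $\delta>0$ such that, with probability tending to one,
\[
\|T_n(c^*+h)-T_n(c^*)-\Gamma h\|\le\eta(\|h\|+\varrho_n)\qquad\text{for all }\|h\|\le\delta .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ and $\Pi_n(h)$ be the operators on $H^k$ that multiply the $j$th component by $\pi_j(c^*)$ and by $P_n(V_j(c^*+h))$, respectively. For $\|h\|\le\delta\le1$, the set $V_j(c^*+h)\triangle V_j(c^*)$ is contained in the set $S_{C_*\delta}$ of the preceding proof, and $P(S_{C_*\delta})\le C\delta$. So the $\pi_j$ are continuous at $c^*$. Moreover, for fixed $\delta$, with probability tending to one,
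\begin{equation}\label{denominator}
\sup_{\|h\|\le\delta}\|\Pi_n(h)-\Pi\|\le C\delta .
\end{equation}

Put $d(h)=h+G(c^*+h)$, $d_n(h)=h+G_n(c^*+h)-G_n(c^*)$ and $\Xi=\mathrm{Id}+\Pi\Gamma$. By $B2$ and the continuity of the $\pi_j$, there is a function $\varepsilon(t)\downarrow0$, as $t\downarrow0$, such that $\|d(h)-\Xi h\|\le t\varepsilon(t)$ whenever $\|h\|\le t$ and $t$ is small.

Let $u$ be a unit vector, let $\lambda\in(0,1)$, and suppose that $t=\|h\|+n^{-1/2}$ is small. Using \eqref{subgrad} first at $h$ and then at $h+\lambda tu$, we get
\begin{align*}
\lambda t\ip{d_n(h)}{u}&\le P_n(\psi_{h+\lambda tu}-\psi_h)\le P(\psi_{h+\lambda tu}-\psi_h)+5\zeta_nt^2\\
&\le\lambda t\ip{d(h+\lambda tu)}{u}+5\zeta_nt^2 .
\end{align*}
Divide by $\lambda t$, subtract $\ip{\Xi h}{u}$, and take the supremum over $u$. This gives
\begin{equation}\label{numerator}
\|G_n(c^*+h)-G_n(c^*)-\Pi\Gamma h\|\le t\big(\lambda\|\Xi\|+2\varepsilon(2t)+5\zeta_n/\lambda\big).
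\end{equation}
Choose $\lambda$ small and then $\delta$ small. By Lemma \ref{relative}, the factor multiplying $t$ is then as small as we please for all $\|h\|\le\delta$, with probability tending to one. Finally,
\begin{multline*}
\Pi_n(h)\{T_n(c^*+h)-T_n(c^*)-\Gamma h\}=\{G_n(c^*+h)-G_n(c^*)-\Pi\Gamma h\}\\
+(\Pi_n(0)-\Pi_n(h))T_n(c^*)+(\Pi-\Pi_n(h))\Gamma h .
\end{multline*}
For small $\delta$, \eqref{denominator} gives $\|\Pi_n(h)^{-1}\|\le2\|\Pi^{-1}\|$. The lemma now follows from \eqref{denominator} and \eqref{numerator}.
\end{proof}

\begin{theorem}\label{normality}
Assume $B1$ and $B2$, and suppose that $\Gamma$ has a bounded inverse. If $X$ is unbounded and $\dim H=\infty$, assume $B3$ as well.
\begin{enumerate}[(i)]
\item There is $\delta_0>0$ such that every sequence of random elements $\hat c_n$ of $H^k$ with $\PP(\|\hat c_n-c^*\|\le\delta_0)\to1$ and $T_n(\hat c_n)=o_p(n^{-1/2})$ satisfies
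\[
\sqrt n(\hat c_n-c^*)=-\Gamma^{-1}\nu_n\xi_{c^*}+o_p(1)\ \Rightarrow\ \mathrm N\big(0,\Gamma^{-1}\Sigma(\Gamma^{-1})^*\big)
\]
in the norm topology of $H^k$.
\item If $c^*$ is, up to relabeling, the only minimizer of $W$, then this conclusion holds for any minimizers $\hat c_n$ of $W_n$, suitably labeled.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{auto}, $B3$ holds in all cases.

(i) Let $\delta_0$ be given by Lemma \ref{linear} for $\eta=1/(2\|\Gamma^{-1}\|)$, and put $h_n=\hat c_n-c^*$. With probability tending to one,
\[
\|h_n\|\le\|\Gamma^{-1}\|\,\|T_n(\hat c_n)-T_n(c^*)\|+\tfrac12(\|h_n\|+\varrho_n).
\]
So $h_n=O_p(n^{-1/2})$. Lemma \ref{linear} now applies to $h_n$ for every $\eta$, and gives $T_n(c^*)+\Gamma h_n=o_p(n^{-1/2})$. Conclude by \eqref{point}.

(ii) By Remark \ref{line}, $T_n(\hat c_n)=0$, so only consistency is needed. Results of this kind are known (see \cite{Lem}); we include the short argument. The sequence is strongly mixing, hence ergodic. So $P_n\to P$ almost surely in the quadratic Wasserstein distance. This distance bounds $\sup_c|W_n(c)^{1/2}-W(c)^{1/2}|$, so $W(\hat c_n)\to\min W$ almost surely.

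Fix such an outcome. Every subsequence has a further subsequence along which, for each $j$, one of two things happens. Either $\hat c_{n,j}$ tends weakly to some $c_j$ and $\|\hat c_{n,j}-c_j\|^2\to b_j<\infty$, or $\|\hat c_{n,j}\|\to\infty$, in which case we put $c_j=0$ and $b_j=\infty$. In both cases $\|x-\hat c_{n,j}\|^2\to\|x-c_j\|^2+b_j$ for all $x$. By Fatou's lemma,
\[
\min W\ge\E\min_j(\|X-c_j\|^2+b_j)\ge W(c).
\]
So $c$ is a relabeling of $c^*$, and both inequalities are equalities. By $B2$ and $B3$, each $c_j$ is the unique nearest center with positive probability. Hence every $b_j$ is zero, and the convergence holds in norm.
\end{proof}

Part (i) covers every fixed point of Lloyd's algorithm in a fixed ball about $c^*$, whether or not it minimizes $W_n$. On the line we also obtain the conclusion of \cite[Theorem 5]{B}, with strong mixing in place of $\beta$-mixing and with one derivative of $F$ at one point in place of two continuous derivatives.

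\begin{corollary}
Let $H=\R$ and assume $B1$. Let $F$ be continuous, with $0<F(t_-)\le F(t_+)<1$. Suppose that $t_0\in(t_-,t_+)$ is the only zero of $\tau$ in $[t_-,t_+]$, that $F$ is differentiable at $t_0$, and that $\tau'(t_0)<0$. Put $t_n=\sup\{t\in[t_-,t_+]:\tau_n(t)\ge0\}$. Then
\[
\sqrt n(t_n-t_0)\Rightarrow\mathrm N\Big(0,\ \tau'(t_0)^{-2}\sum_{i\in\mathbb Z}\E\,\xi(X_0)\xi(X_i)\Big),
\]
where $\xi=\xi_{c^*,1}+\xi_{c^*,2}$ and $c^*=(\E(X\mid X\le t_0),\E(X\mid X>t_0))$.
\end{corollary}

\begin{proof}
The pair $c^*$ has midpoint $t_0$, so it is a split point. Both $F$ and $t\mapsto\int_{-\infty}^tx\,dF$ are differentiable at $t_0$. This gives $B2$, and Lemma \ref{auto} gives $B3$. Put $u_n=-\tau_n(t_0)/\tau'(t_0)$, so that $|u_n|\le C\varrho_n$.

Apply Lemma \ref{linear} with $h=(u,u)$ and add the two components. For each small $\eta$ we obtain $\delta>0$ such that, with probability tending to one, $\tau_n(t_0+u)$ has the sign of $u_n-u$ whenever $|u|\le\delta$ and $|u-u_n|>C\eta\varrho_n$. By the ergodic theorem and the Glivenko--Cantelli argument, $\tau_n\to\tau$ uniformly on $[t_-,t_+]$. As $\tau$ is continuous with a single zero, $\tau_n(t_0+u)$ eventually has the sign of $-u$ on the rest of this interval. Hence $t_n-t_0=u_n+o_p(n^{-1/2})$, and \eqref{point} completes the proof.
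\end{proof}

\section{A Gaussian example}\label{example}
Let $k=2$, and let $P$ be centered Gaussian with covariance operator $\Lambda$. Suppose that $\Lambda e_l=\lambda_le_l$, where $\lambda_1>\lambda_2\ge\cdots$ and $\lambda_l\asymp l^{-b}$ for some $b>1$. Write $c=(m-d,m+d)$, $\sigma=\ip{\Lambda d}{d}^{1/2}$ and $z=\ip{m}{d}/\sigma$. With $\varphi$ and $\Phi$ the standard normal density and distribution function,
\[
\mu_1(c)=-\frac{\varphi(z)}{\Phi(z)}\frac{\Lambda d}{\sigma},\qquad
\mu_2(c)=\frac{\varphi(z)}{1-\Phi(z)}\frac{\Lambda d}{\sigma}.
\]
So $c^*=(-\mu_0e_1,\mu_0e_1)$, with $\mu_0=\sqrt{2\lambda_1/\pi}$, is a split point, and $T$ is smooth near it. In the coordinates $(m,d)$, differentiation gives
\[
(\mathrm{Id}+\Gamma)(\dot m,\dot d)=\Big(\frac2\pi\ip{\dot m}{e_1}e_1,\ \sum_{l\ge2}\frac{\lambda_l}{\lambda_1}\ip{\dot d}{e_l}e_l\Big).
\]
This operator has norm less than one, so $\Gamma$ is invertible.

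To check $B3$, write $x_1=\ip{x}{e_1}$ and $N'(x)=N(x-x_1e_1)$. Here $\Delta(x,c^*)=2\mu_0|x_1|$ and $N\le N'+|x_1|$. For $\epsilon\le\mu_0$, the inequality $\Delta\le\epsilon N$ therefore implies $\mu_0|x_1|\le\epsilon N'$ and $N\le2N'$. Under $P$, $x_1$ has a bounded density and is independent of $N'$, and $B3$ follows. Thus \emph{Theorem \ref{normality}(i) applies for every $b>1$}, to every sequence with this marginal that satisfies $B1$.

Assumption $A3$ holds on small balls about $c^*$, because $\Delta(X,c)$ is the modulus of a normal variable whose variance is bounded below. Assumption $A1$ holds for all $p$ and all $s<(b-1)/2$. So \emph{Theorem \ref{FCLT} applies under $A2$ whenever $1/r+2/b<1$}. For i.i.d.\ data it applies whenever $b>2$.

For i.i.d.\ data with $b\le2$, the process $U_n$ has no tight limit on any ball about $c^*$. To see this, take $c_h=(-\mu_0(e_1+h),\mu_0(e_1+h))$ with $h\perp e_1$ and $\|h\|\le\delta$, where $\delta$ is small. Then
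\[
f_h(x):=\ip{\xi_{c_h,2}(x)}{e_1}=2(x_1-m_h)\I_{\{x_1>-\ip{x}{h}\}},\qquad m_h=\ip{\mu_2(c_h)}{e_1}\ge\mu_0/2 .
\]
If $|x_1|\le\mu_0/4$ and $x_1$ lies strictly between $-\ip{x}{h}$ and $-\ip{x}{h'}$, then $|f_h-f_{h'}|\ge\mu_0/2$. Integrating first over $x_1$, we get
\[
P(f_h-f_{h'})^2\ge C^{-1}\E\Big[|\ip{X}{h-h'}|\,\I_{\{|\ip{X}{h}|\vee|\ip{X}{h'}|\le\mu_0/4\}}\Big]\ge C^{-1}\|\Lambda^{1/2}(h-h')\| .
\]
The last step uses the Cauchy--Schwarz inequality on the excluded event, whose probability is small when $\delta$ is small.

The ball of radius $\delta$ in the span of $e_2,\dots,e_{D+1}$ contains $2^D$ points at mutual distance at least $\delta/2$. The corresponding $f_h$ have squared $L^2(P)$ distances at least $C^{-1}\delta D^{-b/2}\ge C^{-1}\delta/D$. So the $L^2(P)$ covering numbers $\mathsf n(\epsilon)$ of $\{f_h\}$ do not satisfy $\epsilon^2\log\mathsf n(\epsilon)\to0$. By Sudakov's theorem \cite[Corollary 3.19]{LT}, no tight Gaussian process has the covariance of this family.

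Brownian motion in $L^2[0,1]$ has $\lambda_l=\pi^{-2}(l-1/2)^{-2}$, so $b=2$. For independent Brownian paths, therefore, Theorem \ref{normality}(i) holds while the functional limit theorem fails on every ball about the split point.

\section{Concluding remarks}
On the line, the limit theorem for the criterion and the one for its zero go together. In a Hilbert space they separate. The first depends on mixing, moments and regularity through \eqref{main}. The second needs only the condition used for the sample mean, together with local information at the split point. We do not know whether $B3$ can be dropped for unbounded, infinite-dimensional, strongly mixing data. We have also not determined what replaces \eqref{main} under polynomial strong mixing, where Berbee's coupling is unavailable.

\end{document}
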